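# On Locally Compact Efficient Sets in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phu (2005) showed that a nonempty efficient set of a closed convex set in $\mathbb R^2$ w.r.t. a nontrivial pointed convex cone is homeomorphic to a closed interval, that is, to a retract of $\mathbb R$. We obtain the corresponding classification in $\mathbb R^3$. Up to homeomorphism, the nonempty locally compact efficient sets of closed convex sets w.r.t. nontrivial closed pointed convex cones are exactly the retracts of $\mathbb R^2$. One such cone with nonempty interior produces all these types if and only if it has uncountably many extreme rays. For every pointed polyhedral cone with nonempty interior, including $\mathbb R^3_+$, we determine all compact efficient sets up to homeomorphism. For nonclosed cones and for weak efficiency, we classify the closed locally connected efficient sets of compact convex sets. The analogous classification fails in every dimension $n\ge4$.

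## 1. Some Theorems on the Topological Type of Efficient Sets

Consider a set $A\subset\mathbb R^n$ and a convex cone $C\subset\mathbb R^n$ containing $0$. The *efficient set* of $A$ w.r.t. $C$ is
$$E(A|C)=\{a\in A:\ A\cap(a-C)=\{a\}\}.$$
The cone is *nontrivial* if $C\ne\{0\}$, *pointed* if $C\cap(-C)=\{0\}$, and *solid* if $\operatorname{int}C\neq\emptyset$. For solid $C$, the *weakly efficient set* is $E^w(A|C)=E(A|\operatorname{int}C\cup\{0\})$. We write $C^*$ for the dual cone. A set $X\subset\mathbb R^n$ is a *retract* of $\mathbb R^n$ if some continuous map $\mathbb R^n\to X$ fixes every point of $X$.

In the plane, the work of Luc [9], of Huy, Phuong, and Yen [8], and of Huy [7] led to the following result of Phu.

**Theorem 1.** [13, Theorem 3] *Let $A\subset\mathbb R^2$ be closed and convex, and let $C\subset\mathbb R^2$ be a nontrivial pointed convex cone. If $A\cap(a-C)$ is bounded for some $a\in A$, then $E(A|C)$ is homeomorphic to a nonempty closed interval, and to a bounded one if $A$ is bounded.*

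In higher dimensions, the basic result is due to Peleg. Luc [9, 10] extended it to more general cones and spaces.

**Theorem 2.** [12] *If $A\subset\mathbb R^n$ is closed and convex and $E(A|\mathbb R^n_+)$ is nonempty, then $E(A|\mathbb R^n_+)$ is contractible. If it is also closed, it is a retract of a closed convex set.*

Theorem 1 lists all possible topological types, whereas Theorem 2 gives only a necessary condition. Under strong convexity and a rank condition the Pareto front is known to be a topological simplex (see [6]), but we know of no description of the types arising from arbitrary closed convex sets in $\mathbb R^3$.

The nonempty closed intervals are precisely the retracts of $\mathbb R$. Our main result shows that Theorem 1, read in this way, has an exact counterpart in the next dimension.

**Theorem 3.** *Let $C\subset\mathbb R^3$ be a nontrivial closed pointed convex cone.*

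(a) *Let $A\subset\mathbb R^3$ be closed and convex, with $A\cap(a-C)$ bounded for some $a\in A$. If $E(A|C)$ is locally compact, in particular if it is closed, then it is homeomorphic to a retract of $\mathbb R^2$.*

(b) *Let $C$ be solid with uncountably many extreme rays, for instance a circular cone. For every retract $X$ of $\mathbb R^2$ there is a closed convex set $A\subset\mathbb R^3$ such that $E(A|C)$ is closed and homeomorphic to $X$. If $X$ is compact, then $A$ can be chosen compact and with $E^w(A|C)=E(A|C)$.*

(c) *Let $C$ be solid with at most countably many extreme rays. Then some compact retract of $\mathbb R^2$ is not homeomorphic to $E(A|C)$ for any closed convex $A$.*

The boundedness condition in (a) holds at every efficient point. Hence (a) and (b) classify the nonempty locally compact efficient sets for closed pointed cones in $\mathbb R^3$. In particular, every locally connected plane continuum with connected complement is homeomorphic to the efficient set of a compact convex set. This includes all dendrites and all connected, locally connected filled Julia sets.

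For the Pareto cone and other polyhedral cones there is exactly one further restriction in the compact case.

**Theorem 4.** *Let $C\subset\mathbb R^3$ be a solid pointed polyhedral cone with $k$ extreme rays. A nonempty compact space $X$ is homeomorphic to $E(A|C)$ for some closed convex $A\subset\mathbb R^3$ if and only if*

(i) *$X$ is homeomorphic to a retract of $\mathbb R^2$, and*

(ii) *there is a set $F\subset X$ of at most $k$ points which meets every component of $X\setminus\{p\}$, for every $p\in X$.*

*In that case $A$ can be chosen compact.*

Thus a finite tree occurs if and only if it has at most $k$ leaves. The plane admits four types, but $\mathbb R^3_+$ already admits continuum many. To see this, place a sequence of discs along a line, shrinking to a point, and include that point. Let consecutive discs touch or be joined by a segment according to a given binary sequence. Two points suffice in (ii), and different sequences give nonhomeomorphic spaces.

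Theorem 1 also allows nonclosed cones. In $\mathbb R^3$ these need additional hypotheses, as the examples in Section 4 show.

**Theorem 5.** *Let $C\subset\mathbb R^3$ be any nontrivial pointed convex cone and $A\subset\mathbb R^3$ a nonempty compact convex set. If $E(A|C)$ is closed and locally connected, then it is homeomorphic to a compact retract of $\mathbb R^2$. If $\overline C$ is solid and pointed and has uncountably many extreme rays, then every compact retract of $\mathbb R^2$ arises in this way for a suitable $A$.*

Applying this to $\operatorname{int}C\cup\{0\}$ gives the following.

**Corollary 6.** *Up to homeomorphism, the locally connected weakly efficient sets of nonempty compact convex sets in $\mathbb R^3$, w.r.t. solid convex cones $C\neq\mathbb R^3$, are exactly the compact retracts of $\mathbb R^2$.*

The main contribution lies in the realization statements and in their dependence on the cone. Step 1 below follows the retraction approach of Peleg and Luc. Step 3 adapts the pinched disc model of Thurston and Douady [5] to an arbitrary convex body. The integration over disjoint chords in Step 4 comes from Mess's construction of convex domains from measured laminations, which produces real trees [11], [2, Section 3.7]. Here we must also produce two-dimensional pieces and control the Euclidean topology up to the boundary.

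## 2. Proof of Theorem 3

Let $\mathbb D$ be the open unit disc and $S^2=\mathbb R^2\cup\{\infty\}$. A *Peano continuum* is a nonempty compact, connected, locally connected metric space. We use three classical facts.

**(P1)** A continuum that is locally connected outside a closed totally disconnected subset is a Peano continuum [17, Chapter I].

**(P2)** Let $K\subset S^2$ be a Peano continuum with more than one point. For each $\varepsilon>0$, only finitely many components of $S^2\setminus K$ have diameter greater than $\varepsilon$. Each component $V$ is a conformal image of $\mathbb D$. The conformal map extends continuously to $\overline{\mathbb D}$, maps $S^1$ onto $\partial V$, and is constant on no arc [17, Chapter VI], [14, Chapters 1–2].

**(P3)** The compact retracts of $\mathbb R^2$ are the plane Peano continua with connected complement [4, Chapter V].

We write $(x,x')$ for an open segment. An *edge* of a plane convex body is a maximal nondegenerate segment in its boundary.

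**Step 1: Proof of (a).** We begin in $\mathbb R^n$, without local compactness. The boundedness condition means that the recession cone $0^+A$ meets $-C$ only in $0$. By [15, Corollary 9.1.2], $D=A+C$ is closed and $0^+D=0^+A+C$. Pointedness gives $0^+D\cap(-C)=\{0\}$ and $E(D|C)=E(A|C)=:E$. Hence the sections $S(x)=D\cap(x-C)$, $x\in D$, are nonempty and compact, and they are uniformly bounded for bounded $x$.

Choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ in $C^*$ and put $\varphi(x)=\sum_i e^{\langle v_i,x\rangle}$. This function is strictly convex, and $\varphi(x-c)<\varphi(x)$ for $c\in C\setminus\{0\}$. Its unique minimizer $r(x)$ on $S(x)$ therefore lies in $E$, and $r$ fixes $E$.

The map $r:D\to E$ is continuous at each $x\in E\cup\operatorname{ri}D$. Indeed, let $x_j\to x$ in $D$. The sequence $r(x_j)$ is bounded, and its cluster points lie in $S(x)$. If $x\in E$, then $S(x)=\{x\}$. If $x\in\operatorname{ri}D$, write $x_j=(1-t_j)x+t_jy_j$ for large $j$, with $0\le t_j\to0$ and $y_j\in D$ bounded. Then $(1-t_j)r(x)+t_jy_j\in S(x_j)$. So $\limsup\varphi(r(x_j))\le\varphi(r(x))$, and $r(x_j)\to r(x)$.

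Let $f$ be a continuous map into $E$ from a nonempty closed subset $Q$ of a metric space. Tietze's theorem and the metric projection onto $D$ give a continuous extension $\bar f$ with values in $D$. Fix $x_0\in\operatorname{ri}D$ and put $t=\min\{1,\operatorname{dist}(\cdot,Q)\}$. Then $r((1-t)\bar f+tx_0)$ is a continuous extension of $f$ with values in $E$. Thus
$$E\text{ is an absolute retract, hence contractible and locally path connected.}\tag{1}$$

Now let $n=3$. We claim that $E$ embeds in $\mathbb R^2$. This is clear if $\operatorname{int}D=\emptyset$. Otherwise $E\subset\partial D$, and radial projection from $x_0$ embeds $\partial D$ in a sphere, omitting the directions of $C$.

If $E$ is locally compact, its plane copy $E'$ is closed in some connected open set $U\subset\mathbb R^2$. Let $\pi:\mathbb R^2\to U$ be the universal covering. By (1), each component of $\pi^{-1}(E')$ is homeomorphic to $E$. Such a component is closed in $\mathbb R^2$, so by (1) it is a retract. This proves (a).

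**Step 2: Compactification of a retract.** We turn to (b), where we may assume that $X$ has more than one point. We construct a compact retract $Y$ of $\mathbb R^2$ and a compact set $Z\subset\partial Y$ such that
$$Y\setminus Z\text{ is dense in }Y\text{ and homeomorphic to }X.\tag{2}$$
Since $X$ is connected, no point of $Z$ is then a cut point of $Y$.

For compact $X$, take $Y=X$ and $Z=\emptyset$. For $X=\mathbb R^2$, take $Y=\overline{\mathbb D}$ and $Z=S^1$.

In the remaining case, $X\cup\{\infty\}$ is a Peano continuum by (P1). Its complementary components $V_i$ are unbounded, by the no-retraction theorem. By (P2), there are arcs $R_i\subset V_i\cup\{\infty\}$ ending at $\infty$, and their union $R$ is a Peano continuum. Let $\psi$ be the extended conformal map of $\mathbb D$ onto the component of $S^2\setminus R$ containing $X$. Put
$$Y=\overline{\psi^{-1}(X)},\qquad Z=Y\cap S^1.$$
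Then (2) holds. Since $\psi(Z)\subset R\cap(X\cup\{\infty\})=\{\infty\}$, the set $Z$ is totally disconnected. So $Y$ is a Peano continuum by (P1).

Suppose $\mathbb R^2\setminus Y$ has a bounded component $W$. Then $W\subset\mathbb D$, and $\psi(W)$ is a domain disjoint from $X\cup R$ whose boundary lies in $X\cup\{\infty\}$. It must equal some $V_i$, although $V_i$ meets $R$. Hence no such $W$ exists, and $Y$ is a retract by (P3).

**Step 3: A map onto $Y$ with convex fibres.** Let $C$ be solid, and choose coordinates with $(0,0,1)\in\operatorname{int}C$. Then $B=\{x\in\mathbb R^2:(x,1)\in C^*\}$ is a compact convex set with nonempty interior. Identify $a\in\mathbb R^3$ with the affine function $a(x)=a_1x_1+a_2x_2+a_3$, so that
$$C=\{a:\ a\ge0\text{ on }B\},\qquad \operatorname{int}C=\{a:\ a>0\text{ on }B\}.$$

The cone $C$ has uncountably many extreme rays if and only if $B$ has uncountably many extreme points. Indeed, a plane convex body has only countably many corners, the tangent line at any other boundary point gives an extreme point of the polar body, and a line contains at most two extreme points. This argument applies in both directions.

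Let $\gamma:S^1\to\partial Y$ be the boundary map given by (P2) for $S^2\setminus Y$. It has winding number $\pm1$ about each interior point of $Y$. Suppose $\gamma(s)=\gamma(s')=y$ with $s\ne s'$, and let $I,I'$ be the components of $S^1\setminus\{s,s'\}$. The images of the radii ending at $s$ and $s'$ form a Jordan curve that meets $Y$ only at $y$ and separates the images of the two sectors. Therefore
$$\text{no component of }Y\setminus\{y\}\text{ meets both }\gamma(I)\text{ and }\gamma(I').\tag{3}$$
In particular, $y$ is a cut point, and distinct fibres of $\gamma$ do not interlace.

Let $m:\partial B\to S^1$ be a continuous, weakly monotone map of degree one such that
$$g=\gamma\circ m\ \text{ is constant or injective on each edge of }B.\tag{4}$$
In case (b), the extreme points of $B$ form an uncountable closed set. We take for $m$ the distribution function, modulo $1$, of a nonatomic probability measure on this set. Then $g$ is constant on every edge. Steps 3 and 4 will use only (4).

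Put $P_y=\operatorname{conv}g^{-1}(y)$ for $y\in\partial Y$. We shall construct a continuous surjection $q:B\to Y$ whose fibres are the sets $P_y$ and, over $\operatorname{int}Y$, single points.

*The sets $P_y$.* By (4), $P_y\cap\partial B=g^{-1}(y)$. Two different fibres of $g$ do not interlace, so they lie in different components of $\partial B\setminus\{b,b'\}$ for suitable $b,b'$. Either the line $bb'$ strictly separates them, or one of them lies in $[b,b']\subset\partial B$. In both cases their convex hulls are disjoint. By Carathéodory's theorem on convex hulls and the continuity of $g$, the set $\Lambda=\bigcup_yP_y$ is compact, and the map $q:\Lambda\to\partial Y$ equal to $y$ on $P_y$ is continuous.

A *chord* is a nondegenerate segment $[b,b']$ with $b,b'\in\partial B$ and $(b,b')\subset\operatorname{int}B$. It is the whole intersection of its line with $B$. A chord with $g(b)=g(b')$ is a *leaf*. The components of the open set $B\setminus\Lambda$ are the *gaps*.

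The extreme points of $P_y$ lie in $\partial B$, so every point of $\partial P_y\cap\operatorname{int}B$ lies on a leaf. Considering the first point of $\Lambda$ on a segment, we obtain:
$$\text{if }x\in B\setminus\Lambda,\ x'\in B,\text{ and }(x,x')\text{ meets }\Lambda,\text{ then a leaf crosses }(x,x')\text{ transversally.}\tag{5}$$
A gap lies on one side of each leaf. Hence gaps are convex, and any two gaps are separated by a leaf.

*The boundary of a gap $G$.* For $w\in\partial G\subset\Lambda$, put $P=P_{q(w)}$ and $\sigma(w)=P\cap\overline G$. This is a convex subset of $\partial G$, hence a point or a segment.

We claim that $\sigma(w)$ is a face of $P$. It suffices to show that $w\in(u,u')$ with $u,u'\in P$ implies $u\in\overline G$. Take $x\in G$. Since $[x,w)\subset G$, the point $x$ is not on the line $uu'$. If $(x,u)$ met $\Lambda$, a leaf would cross it at a point $x'$. This leaf separates $u$ from $G$, so it meets $[w,u]$ and lies in $P$. The triangle $uu'x'\subset P$ then meets $(x,w)\subset G$, which is impossible. Thus $[x,u)\subset G$, and the claim follows.

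The endpoints of $\sigma(w)$ are therefore extreme in $P$ and lie in $\partial B$. Call $w$ *simple* if $\sigma(w)=\{w\}$. If $w$ is not simple, then $\sigma(w)$ is a leaf or, by (4), an edge of $B$. Consequently, one of the following holds:

- (I) $\sigma(w)$ is an edge or an extreme point of $\overline G$;
- (II) $w$ is simple and lies in the relative interior of an edge $\tau$ of $\overline G$, and $\tau$ is contained in an edge of $B$ on which $g$ is injective.

*Extension of $q$.* The restriction $q|_{\partial G}$ is nonconstant and has connected fibres, so its image is a Jordan curve $J_G\subset\partial Y$. The inside $U_G$ of this curve lies in $Y$, because $\mathbb R^2\setminus Y$ is connected. Thus $U_G$ is a component of $\mathbb R^2\setminus\partial Y$.

Using the Schoenflies theorem, identify $\overline G$ and $\overline{U_G}$ with $\overline{\mathbb D}$ so that $q(e^{i\theta})=e^{i\beta(\theta)}$, where $\beta$ is continuous and nondecreasing and $\beta(\theta+2\pi)=\beta(\theta)+2\pi$. The formula
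$$q(\rho e^{i\theta})=\rho\, e^{i(\rho\beta(\theta)+(1-\rho)\theta)}$$
extends $q$ continuously to $\overline G$ and maps $G$ bijectively onto $U_G$.

If $G\neq G'$, any $P_y$ meeting both closures meets a leaf separating the two gaps. So $J_G\cap J_{G'}$ has at most one point, and $U_G,U_{G'}$ are different components.

To check continuity, it remains to consider $x_j\to x\in\Lambda$ with $x_j$ in pairwise different gaps $G_j$. Choose $w_j\in[x_j,x]\cap\partial G_j$. Then $q(w_j)\to q(x)$, and
$$|q(x_j)-q(w_j)|\le\operatorname{diam}U_{G_j}\to0$$
by (P2) applied to $\partial Y=\gamma(S^1)$. Finally, $q$ is onto, since it extends $g$, which winds about every point of $\operatorname{int}Y$.

We call the fibres of $q$ *classes*. By compactness, all classes passing sufficiently near a given class lie in any prescribed neighbourhood of it.

**Step 4: A convex function that detects the classes.** Let $C^1(B)$ be the separable Banach space of $C^1$ functions on $\operatorname{int}B$ whose values and gradients extend continuously to $B$. Let $\mathcal H\subset C^1(B)$ be the closed convex cone of convex functions whose gradient is constant on each class. A function *bends* on a segment if it is not affine there. We show that there is $h\in\mathcal H$ such that
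$$h\text{ bends on }[x,x']\text{ whenever }q(x)\ne q(x').\tag{6}$$

It suffices to find a member of $\mathcal H$ for each such segment separately. Indeed, bending on a given segment is an open condition. So if $(h_j)$ is dense in $\mathcal H$, then $h=\sum_j2^{-j}h_j/(1+\|h_j\|)$ satisfies (6).

*Integration over chords.* For an oriented chord $c$, let $\ell_c$ be the signed distance from its line. Let $\nu$ be a finite Borel measure on oriented chords with two properties: for almost every $c$, the function $\ell_c$ does not take both signs on any class; and the chords through any given point of $B$ form a null set. Put
$$h_\nu=\int\max\{\ell_c,0\}\,d\nu(c).$$
By dominated convergence, the gradient $\nabla h_\nu(x)=\int_{\{\ell_c(x)>0\}}\nabla\ell_c\,d\nu$ exists and is continuous on $B$. It is constant on classes, so $h_\nu\in\mathcal H$. Moreover, $h_\nu$ bends on $[x,x']$ if the chords strictly separating $x$ from $x'$ have positive measure.

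*The function of a gap.* For a gap $G$, let $\mu=d\beta$ be the Stieltjes measure on $\partial G$. It is nonatomic, is carried by the simple points, and is positive on each arc where $q$ is nonconstant. Let $\nu_G$ be the restriction of $\mu\times\mu$ to ordered pairs of distinct simple points $p,p'$ with $(p,p')\subset G$. These pairs define oriented chords.

Every point of such a chord is extreme in its class, so no class has points strictly on both sides. For fixed $x\in B$ and $p\ne x$, at most one such chord starting at $p$ contains $x$. By Fubini's theorem, $\nu_G$ has the second required property as well. Put $h_G=h_{\nu_G}$. We claim that
$$h_G\text{ bends on }[w,x]\quad\text{for all }w\in\partial G,\ x\in\overline G\setminus\sigma(w).\tag{7}$$

In case (I), let $p,p'\in\partial G\setminus\sigma(w)$ be close to $\sigma(w)$, one on each side along $\partial G$. Neither arc between them is straight, so $(p,p')\subset G$. The piece of $\overline G$ that this segment cuts off around $\sigma(w)$ shrinks to $\sigma(w)$ as $p,p'$ approach it. Hence all sufficiently close pairs strictly separate $w$ from $x$. They have positive measure, because $q$ is nonconstant on each arc adjacent to $\sigma(w)$.

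In case (II), we have $\tau\subset\operatorname{supp}\mu$. Also $\mu(\partial G\setminus\tau)>0$, because $q$ differs at the two ends of $\tau$. Choose $p'\in\operatorname{supp}\mu\setminus\tau$ off the line $xw$. Then choose $p\in\tau$ near $w$, strictly on the same side of the line $p'w$ as $x$. The segment $(p,p')$ lies in $G$, and its line strictly separates $w$ from $x$. Both properties persist for nearby pairs, and these have positive measure. This proves (7).

*Strict convexity inside a gap.* Let $x\in G$, and let $u$ be $h_G$ minus its tangent affine function at $x$. By (7), there is $\varepsilon>0$ with $u\ge4\varepsilon$ on $\partial G$, and hence on $B\setminus G$. Choose $\delta>0$ so that $v=2\varepsilon+\delta|\cdot-x|^2\le3\varepsilon$ on $B$. Take a convex $C^1$ function $\eta$ with $\eta(t)=|t|$ for $|t|\ge\varepsilon/2$, and form the usual smoothed maximum
$$\tfrac12\bigl(u+v+\eta(u-v)\bigr).$$
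It is convex, since $s+t+\eta(s-t)$ is convex and nondecreasing in $s$ and $t$. It equals $u$ near $B\setminus G$ and $v$ near $x$. So it belongs to $\mathcal H$ and is strictly convex near $x$.

*An arbitrary segment.* Let $q(x)\ne q(x')$ and $I=(x,x')$. If $I$ meets a gap, the preceding construction gives a function that bends on $I$.

Suppose next that $I$ contains a point $w\in\Lambda$ whose class is $\{w\}$. Then $w\in\partial B$, so $I$ lies in an edge of $B$, on which $g$ must be injective. Every $P_y$ passing sufficiently near $w$ meets $\partial B$ only in this edge, and is therefore a single point of it. Thus a small open half-disc centred at $w$ lies in a gap $G$, and $h_G$ bends on $I$ by (7).

In the remaining case, no class meeting $I$ is a point. There are uncountably many such classes, since $q(I)$ is connected and has more than one point. Only countably many of them have interior points or meet $I$ in more than one point. Each of the others is a segment transversal to $I$. It cannot lie in a supporting line of $B$, so it is a leaf.

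Orient these leaves so that $\ell_c(x)<0<\ell_c(x')$. They form an uncountable set of pairwise disjoint chords. This set is Borel, since it consists of all leaves satisfying these inequalities, except those in countably many classes. Any nonatomic probability measure $\nu$ on it has both required properties, and $h_\nu$ bends on $I$. This proves (6).

**Step 5: Removal of $Z$.** If $Z=\emptyset$, put $f=h$ and $B_0=B$, and go to Step 6. Otherwise we use that $g$ is constant on every edge, so that (II) does not occur.

Let $z\in Z$. Since $z$ is not a cut point, it has only one preimage under $\gamma$. Hence $\alpha=g^{-1}(z)$ is a point or a closed arc. Given a neighbourhood $N$ of $P_z$ in $B$, we find $u\in\mathcal H$ with
$$u\ge0,\qquad u>0\text{ on }P_z,\qquad u=0\text{ on }B\setminus N.\tag{8}$$

Choose $o\in\operatorname{int}B\setminus P_z$, and let $w$ be its nearest point in $P_z$. Choose an open arc $\alpha'\supset\alpha$ of $\partial B$ with $\operatorname{conv}\alpha'\subset N\setminus\{o\}$. Call an oriented chord $c$ *good* if its ends lie in $\alpha'\setminus\alpha$ and $\ell_c(o)<0<\ell_c(w)$.

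One of the two pieces into which a good chord cuts $B$ lies in $\operatorname{conv}\alpha'$. This piece misses $o$, so $B\cap\{\ell_c\ge0\}\subset N$. Also $\ell_c>0$ on $P_z$, since $\alpha$ is connected and misses $c$.

Suppose first that a terminal part of $(o,w)$ lies in a gap $G$. The ends of $\sigma(w)$ then lie in $\alpha$. The proof of (7) in case (I) shows that the good chords have positive $\nu_G$-measure. If $\nu$ is the restriction of $\nu_G$ to them, then $u=h_\nu$ satisfies (8).

Otherwise, sets $P_y\ne P_z$ meet $(o,w)$ arbitrarily near $w$. Choose one with $o\notin P_y$ and $P_y\cap\partial B\subset\alpha'$. Its first point on $[o,w]$ lies on a leaf $c\subset P_y$, which is good when suitably oriented. Let $T$ be the common tangent affine function of $h$ along $P_y$. Put $u=h-T$ where $\ell_c\ge0$, and $u=0$ elsewhere.

The function $h-T$ and its gradient vanish on $c$, so $u$ is convex and $C^1$. Its gradient vanishes on $P_y$, and every other class lies on one side of $c$. Hence $u\in\mathcal H$. By (6), $u>0$ on $P_z$, and (8) follows.

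The set $Z'=q^{-1}(Z)$ is compact. Taking finite sums and multiples of the functions in (8), we obtain nonnegative $u_j\in\mathcal H$ with $u_j\ge1$ on $Z'$ and $u_j=0$ at distance at least $1/j$ from $Z'$. Put
$$f=h+\sum_{j\ge1}u_j,\qquad B_0=B\setminus Z'.$$
Then $f$ is convex and lower semicontinuous on $B$, it equals $+\infty$ on $Z'$, and the sum is locally finite on $B_0$.

**Step 6: Proof of (b).** For $x\in B_0$, regard
$$T_x=f(x)+\langle\nabla f(x),\cdot-x\rangle$$
as a point of $\mathbb R^3$. The map $x\mapsto T_x$ is continuous and constant on classes, and $T_x\le f$ on $B$. If $T_x(x')=f(x')$, then $f$, and hence $h$, is affine on $[x,x']$. By (6), for $x,x'\in B_0$,
$$T_x(x')=f(x')\iff q(x)=q(x')\iff T_x=T_{x'}.\tag{9}$$

The map $x\mapsto T_x$ is proper, since $T_x(x)=f(x)\to+\infty$ as $x$ approaches $Z'$. So $M=\{-T_x:x\in B_0\}$ is closed. The maps $x\mapsto-T_x$ and $q|_{B_0}$ are quotient maps onto $M$ and $Y\setminus Z$, and they have the same fibres. By (2), $M$ is homeomorphic to $X$.

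Let $A$ be the closed convex hull of $M$. Every $a\in A$ satisfies $a+f\ge0$ on $B$. Let $x\in B_0$ minimize $a+f$ over $B$. The first-order optimality condition gives
$$a+T_x\ \ge\ a(x)+f(x)\ \ge\ 0\quad\text{on }B.\tag{10}$$
Thus $a\in-T_x+C$, which proves $E(A|C)\subset M$.

Conversely, suppose $a\in A$ and $a\le-T_{x'}$ on $B$. With $x$ as in (10), we have $-T_x\le a\le-T_{x'}$ on $B$. Evaluation at $x'$ gives $T_x(x')=f(x')$, so $a=-T_{x'}$ by (9). Hence $E(A|C)=M$.

If $X$ is compact, then so is $A=\operatorname{conv}M$. If $a\in A$ is weakly efficient, (10) forces $a(x)+f(x)=0$. Write $a$ as a convex combination of points $-T_{x_i}$ with positive weights. Then $T_{x_i}(x)=f(x)$ for all $i$, and (9) gives $a=-T_x\in M$. This proves (b).

**Step 7: Proof of (c).** Keep the coordinates of Step 3. Let $A$ be closed and convex, with $E=E(A|C)$ nonempty and compact. For an extreme point $v$ of $B$, let $E_v$ be the set of minimizers of $a\mapsto a(v)$ on $E$. We claim that
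$$\text{for each }p\in E,\text{ every component of }E\setminus\{p\}\text{ contains some }E_v.\tag{11}$$
Let $e\in E\setminus\{p\}$. Since $e-p\notin C$, some extreme point $v$ satisfies $e(v)<p(v)$. For $A'=\{a\in A:a(v)\le e(v)\}$ we have $E(A'|C)=E\cap A'$. This set is connected by (1). It contains $e$ and $E_v$ but not $p$, which proves (11).

Step 1 gives $A\subset E+C$, so $a(v)$ has the same minimum on $A$ as on $E$. The set $A_v$ of its minimizers on $A$ lies in a plane, and $E_v$ is its efficient set w.r.t. the nontrivial cone $\{c\in C:c(v)=0\}$. By Theorem 1, $E_v$ is a point or an arc. The union $\bigcup_vE_v$ is closed, because the extreme points of $B$ form a compact set.

Suppose that $E$ is homeomorphic to the Gehman dendrite, that is, the infinite binary tree compactified by its Cantor set of ends. By (P3), a plane copy of this space is a retract. Each end has arbitrarily small neighbourhoods that are components of sets $E\setminus\{p\}$. By (11), all ends lie in the closed set $\bigcup_vE_v$. An arc contains at most two ends, so $B$ has uncountably many extreme points. This proves (c) and completes the proof of Theorem 3. ∎

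## 3. Proof of Theorems 4 and 5

**Proof of Theorem 4.** Here $B$ is a polygon with $k$ vertices. Condition (i) is necessary by Theorem 3(a). For (ii), choose one point from each $E_v$ and apply (11).

Conversely, let $Y\subset\mathbb R^2$ be a compact retract with more than one point, and let $F\subset Y$ be as in (ii).

We first show that the boundary of a component $U$ of $\operatorname{int}Y$ contains a point that is not a cut point of $Y$. For each cut point $p\in\partial U$, choose a component $W_p$ of $Y\setminus\{p\}$ that misses the connected set $\overline U\setminus\{p\}$. If $p'\in\partial U$ is another cut point, then $W_p\cup\{p\}\cup U$ is connected and misses $p'$, so $W_p\cap W_{p'}=\emptyset$. The sets $W_p$ are open in $Y$, so there are only countably many of them. But $\partial U$ is uncountable.

For $t\in F\cap\partial Y$, put $t'=t$. For $t\in F$ in a component $U$ of $\operatorname{int}Y$, let $t'\in\partial U$ be a non-cut point. Choose a set $\Theta\subset S^1$ of exactly $k$ points that contains a $\gamma$-preimage of each $t'$.

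Then $\gamma$ is injective on each closed arc between consecutive points of $\Theta$. Otherwise there is an open arc $I$, disjoint from $\Theta$, whose two ends have the same image $p$. This $p$ is a cut point. Let $W$ be a component of $Y\setminus\{p\}$ meeting $\gamma(I)$. By (3), $\gamma^{-1}(W)\subset I$. However, $W$ contains some $t\in F$, and hence also $t'$. So $\gamma^{-1}(W)$ meets $\Theta$, a contradiction.

Let $m:\partial B\to S^1$ be an orientation-preserving homeomorphism taking the vertices onto $\Theta$. Then (4) holds. Steps 3, 4, and 6, with $Z=\emptyset$ and $f=h$, give a compact convex set $A$ with $E(A|C)$ homeomorphic to $Y$. ∎

**Proof of Theorem 5.** We combine linear scalarization, familiar from connectedness proofs such as [3], with the Vietoris–Begle theorem [16, Section 6.9]. The latter says that a continuous surjection of compact metric spaces with acyclic fibres induces an isomorphism in Čech cohomology. Here *acyclic* means nonempty with the Čech cohomology of a point.

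We show by induction on $n$ that $E=E(A|C)$ is acyclic whenever it is closed, $A\subset\mathbb R^n$ is nonempty, compact, and convex, and $C$ is a pointed convex cone. This is clear for $C=\{0\}$, and so for $n=0$. Let $C\ne\{0\}$.

If $L=\operatorname{span}C\ne\mathbb R^n$, project along $L$. Over each point of the image of $A$, the fibre of $E$ is the efficient set of a slice of $A$ parallel to $L$. It is closed, hence acyclic by induction. The image of $A$ is convex, so $E$ is acyclic.

If $C$ is solid, let $K$ be a compact convex base of $C^*$, and let $A_v$ be the set of minimizers of $\langle v,\cdot\rangle$ on $A$. The set
$$\Gamma=\{(v,e)\in K\times E:\ e\in A_v\}$$
is compact. Its fibres over $E$ are convex, and they are nonempty by separation. Its fibre over $v\in K$ is the closed set $E\cap A_v=E(A_v|C\cap v^\perp)$, which is acyclic by induction. So $E$, $\Gamma$, and $K$ have the same cohomology, and the induction is complete.

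For $n=3$ and $0\ne c\in C$, we have $E\subset E(A|\mathbb R_+c)$, so $E$ embeds in the plane by Step 1. By acyclicity and Alexander duality, its image is connected and has connected complement. If it is locally connected, it is a retract by (P3).

For the converse, apply Theorem 3(b) to $\overline C$ and use the inclusions
$$E(A|\overline C)\subset E(A|C)\subset E^w(A|\overline C).\qquad∎$$

## 4. Concluding Remarks

The description by retracts of $\mathbb R^{n-1}$ stops at $n=3$. Let $E$ be a compact efficient set, with more than one point, of a closed convex set in any $\mathbb R^n$ w.r.t. a closed pointed convex cone $C$. The support function of $E$ is differentiable almost everywhere, so some $v\in\operatorname{int}C^*$ has a unique maximizer $e$ on $E$. The nonempty sets $\{a\in E:\langle v,a\rangle\le t\}$ with $t<\langle v,e\rangle$ are efficient sets of closed convex sets, so they are contractible by (1). Every compact subset of $E\setminus\{e\}$ lies in one of them. Hence the singular homology $H_*(E,E\setminus\{e\})$ vanishes.

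Bing's house with two rooms is a contractible two-dimensional polyhedron in $\mathbb R^3$, and so a retract of $\mathbb R^{n-1}$ for all $n\ge4$. The link of each of its points contains a cycle, so its second local homology is nonzero everywhere. It is therefore homeomorphic to no such efficient set.

The following examples show why hypotheses absent from Theorem 1 are needed in $\mathbb R^3$.

1. *Local compactness.* In the spirit of the classical example in [1], let $A$ be the convex hull of $0$ and the disc $\{(x,y,1):(x-1)^2+y^2\le1\}$, and let $C=\mathbb R_+(0,0,1)$. Then $E(A|C)$ is the lateral surface with $\{(0,0,t):0<t\le1\}$ removed. It is not locally compact at $0$.

2. *Local connectedness for nonclosed cones.* Let $K\subset S^1$ be a Cantor set, let $A=\operatorname{conv}(\{0\}\cup(K\times\{1\}))$, and let $C=\{z>\sqrt{x^2+y^2}\}\cup\{0\}$. Then $E(A|C)$ is the cone over $K$, which is compact but not locally connected.

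3. *Boundedness for nonclosed cones.* Let $C=\{x>0,\ y>0\}\cup\mathbb R_+(0,0,1)$ and
$$A=\{(x,y,z):\ x^2+y^2\le1,\ z\ge0,\ z(1-x^2-y^2)\ge(1+x+y)^2\}.$$
This set is closed and convex. Its projection to the $(x,y)$-plane is $\mathbb D\cup\{(-1,0),(0,-1)\}$. So $E(A|C)$ consists of the two points $(-1,0,0)$ and $(0,-1,0)$.

We have not classified the efficient sets that fail to be locally compact. Nor have we determined the exact list of noncompact types for a fixed polyhedral cone, or the exact list for a fixed cone that is nonsolid or has countably infinitely many extreme rays.
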